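# Stability of integration via the Legendre-Fenchel subdifferential of nonconvex functions: the optimal exponent in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a possibly nonconvex function on a Banach space $X$, bounded below and with domain in the unit ball. Suppose that every Legendre-Fenchel subgradient of the weak\*\* lower semicontinuous (lsc) envelope of $f$ lies within $\gamma$ of a subgradient, at the same point, of the corresponding envelope of a function $g$. We estimate the oscillation of the difference $\overline{\mathrm{co}}\,g-\overline{\mathrm{co}}f$ of the lsc convex envelopes on the set where $\overline{\mathrm{co}}f$ has a subgradient of norm at most one. For lsc convex functions it is $O(\gamma)$. We prove that, without convexity and in every infinite-dimensional space, its worst-case size is $\gamma(\log\frac1\gamma)^{1-1/q+o(1)}$, where $q\in[2,\infty]$ is the infimum of the power types of the equivalent uniformly convex norms. The exact order is $\gamma\sqrt{\log(1/\gamma)}$ in infinite-dimensional Hilbert spaces. It is $\gamma\log(1/\gamma)$ if and only if $X$ is not superreflexive. The upper estimate holds locally for all epi-pointed functions and also allows errors in the base points.

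**Key words.** integration, stability, enlarged inclusion, lsc convex envelope, epi-pointed functions, superreflexivity, martingales.

**Mathematics Subject Classification (2020):** 49J52, 46B20, 46B09, 26B25.

## 1 Introduction

Once a function is known to be determined by its subgradients, one wants to know how much an error in the subgradients can change it. For proper lower semicontinuous (lsc) convex functions on a Banach space $X$, both matters are settled. Rockafellar [15] showed that $\partial f\subset\partial g$ forces $f$ and $g$ to differ by a constant. Thibault and Zagrodny [17, 18] obtained the stable form of this theorem:

$$\partial f(x)\subset\partial g(x)+\gamma B_{X^*}\ \text{ for all }x\in X\quad\Longrightarrow\quad g-f\ \text{ is $\gamma$-Lipschitz on }\operatorname{dom}f. \tag{1}$$

For the related convergence theory of convex functions, see [1].

When $f$ is not convex, its Legendre-Fenchel subdifferential only sees the points where $f$ touches its lsc convex envelope $\overline{\mathrm{co}}f$. This is still enough to recover the envelope if $f$ is epi-pointed, that is, if the domain of its conjugate $f^*$ has an interior point. After the results of [2, 4, 5], Correa, García and Hantoute [6, Theorem 9] proved for such functions, in every Banach space, that

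$$\partial\bar f(\xi)\subset\partial\bar g(\xi)\ \text{ for all }\xi\in X^{**}\quad\Longrightarrow\quad \overline{\mathrm{co}}f=(\overline{\mathrm{co}}\,g)\,\square\,\sigma_{\operatorname{dom}f^*}+\text{constant}. \tag{2}$$

Here the bars denote weak\*\* lsc envelopes. They also gave versions for the $\varepsilon$-subdifferential and for spaces with the Radon-Nikodym property (RNP). Extensions appear in [7, 8, 11].

The theory in these papers starts from an exact inclusion, and its stability does not seem to have been determined. Our purpose is to find what replaces (1) for nonconvex functions. We show that the linear estimate fails in every infinite-dimensional space, that the loss is never more than logarithmic, and that the power of the logarithm is fixed by the uniform convexity of $X$. Thus, although (2) holds in all Banach spaces alike, its stability detects their geometry, and in particular characterizes superreflexivity.

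### 1.1 Problem formulation and notation

Throughout, $X$ is a nonzero real Banach space, viewed as a subspace of $X^{**}$. The closed unit balls are $B_X$ and $B_{X^*}$, and $B(y,r):=y+rB_{X^*}$ for $y\in X^*$. The functions $f,g:X\to\mathbb R\cup\{+\infty\}$ are always proper. For $\varepsilon\ge0$, we write $y\in\partial_\varepsilon f(x)$, or $(x,y)\in\partial_\varepsilon f$, when $f(x)$ is finite and

$$f(x')\ge f(x)+\langle y,x'-x\rangle-\varepsilon\qquad\text{for all }x'\in X.$$

We put $\partial f:=\partial_0f$ and $f^*(y):=\sup_X(y-f)$. Subgradients of $f^*$ are taken in $X^{**}$, and $y\in\partial_\varepsilon f(x)$ implies $x\in\partial_\varepsilon f^*(y)$.

The function $\bar f$ is the $\sigma(X^{**},X^*)$-lsc envelope of the extension of $f$ by $+\infty$ to $X^{**}$. Its subgradients are taken in $X^*$, and its conjugate is $f^*$. The symbols $\sigma_A$, $\mathrm I_A$, $\operatorname{co}A$ and $\square$ stand for the support function, the indicator function, the convex hull and the inf-convolution.

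For $2\le q<\infty$, we call $X$ *$q$-convexifiable* if it has an equivalent norm whose modulus of convexity is at least $c\varepsilon^q$ for some $c>0$. The infimum of these exponents is $q_X\in[2,\infty]$, with $\inf\emptyset=\infty$.

**Problem formulation.** For $0<\gamma\le1/4$, consider all pairs $f,g$ such that $f$ is bounded below, $\operatorname{dom}f\subset B_X$, and

$$\partial\bar f(\xi)\subset\partial\bar g(\xi)+\gamma B_{X^*}\qquad\text{for all }\xi\in X^{**}. \tag{3}$$

The *modulus of stability* of $X$ is

$$\omega_X(\gamma):=\sup\big|(\overline{\mathrm{co}}\,g-\overline{\mathrm{co}}f)(x)-(\overline{\mathrm{co}}\,g-\overline{\mathrm{co}}f)(x')\big|.$$

The supremum runs over these pairs and over the points $x,x'$ at which $\overline{\mathrm{co}}f$ has a subgradient of norm at most one. In the convex setting of (1), the same difference is at most $2\gamma$. Our main result, Theorem 12, states that for every infinite-dimensional $X$

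$$\omega_X(\gamma)=\gamma\Big(\log\frac1\gamma\Big)^{1-\frac1{q_X}+o(1)}\qquad(\gamma\to0). \tag{4}$$

For infinite-dimensional Hilbert and $L_p$ spaces, and for all spaces that are not superreflexive, we obtain the order of $\omega_X$ up to constant factors. The functions giving the lower bounds have finite domains, so the bidual plays no part in the loss.

As in [6], we compare the conjugate functions. An iteration moves a slope close to a prescribed target, and changes $f^*-g^*$ by an amount controlled by the deviation of $f^*$ from affinity. A martingale then selects targets, one at each dyadic scale, for which the sum of these deviations is small.

Section 2 contains these two tools, Propositions 4 and 5. Section 3 derives the local integration estimate for epi-pointed functions, Theorem 6. Section 4 constructs unstable pairs from nested polytopes and proves (4).

## 2 Estimates for the conjugate functions

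The geometry of $X$ enters through the following quantity.

**Definition 1** *A* walk of length $n$ *is a sequence $S_k=\sum_{j=1}^k\varepsilon_je_j$, $0\le k\le n$, where the $\varepsilon_j$ are independent uniform signs and $e_j=e_j(\varepsilon_1,\dots,\varepsilon_{j-1})\in B_{X^*}$. We set*

$$T_X(n):=\sup\{\mathbb E\|S_n\| : S\text{ is a walk of length }n\}.$$

The sequence $T_X$ is nondecreasing and subadditive, and $1\le T_X(n)\le n$. Khintchine's inequality gives $T_X(n)\ge c\sqrt n$, while $T_X(n)\le\sqrt n$ in a Hilbert space. The same quantity governs the regret in online linear optimization [16]. We shall use the following classical facts.

**Proposition 1** (i) [13] *$X$ is superreflexive if and only if $q_X<\infty$.*

(ii) [13, Section 3] *Let $2\le q<\infty$. If $X$ is $q$-convexifiable, then $T_X(n)=O(n^{1-1/q})$. Conversely, this bound implies that $X$ is $q'$-convexifiable for all $q'>q$.*

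(iii) [10, 14] *If $X$ is not superreflexive, then for every $N$ there are $x_1,\dots,x_N\in B_X$ and $y_1,\dots,y_N\in B_{X^*}$ such that $\langle y_i,x_j\rangle=1/2$ for $i\le j$ and $\langle y_i,x_j\rangle=0$ for $i>j$.*

For the first-moment formulation used in (ii), see also [16, Sections 4 and 5]. It follows from (ii) that

$$\limsup_{n\to\infty}\frac{\log T_X(n)}{\log n}=1-\frac1{q_X}. \tag{5}$$

The next lemma is a standard stopping time estimate.

**Lemma 2** *Every walk of length $n$ satisfies*

$$\mathbb P\Big(\max_k\|S_k\|>3jT_X(n)\Big)\le2^{-j}\quad(j=0,1,\dots),\qquad \mathbb E\max_k\|S_k\|\le6T_X(n).$$

**Proof.** Put $T:=T_X(n)$ and $\tau_0:=0$. Let $\tau_{i+1}$ be the first $k>\tau_i$ with $\|S_k-S_{\tau_i}\|>2T$, or $\infty$ if there is none. Given the signs up to $\tau_i<\infty$, the subsequent increments form a walk of length at most $n$. By Doob's inequality, the conditional probability of $\tau_{i+1}<\infty$ is at most $1/2$. Hence $\mathbb P(\tau_j<\infty)\le2^{-j}$. If $\tau_j=\infty$, then $\max_k\|S_k\|\le j(2T+1)\le3jT$. The second assertion follows by summing over $j$. ■

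We now fix the local setting. Let $y_0\in X^*$, $R,L>0$, $0<\gamma\le L/4$ and $\delta\ge0$. We assume that

$$f^*\text{ is finite and $R$-Lipschitz on }U:=\{y:\|y-y_0\|<2L\}, \tag{6}$$

and put $\Omega:=B(y_0,L)$. An epi-pointed function satisfies (6), for suitable $R$ and $L$, around each point of $\operatorname{int}(\operatorname{dom}f^*)$.

**Definition 2** *For operators $M,N$ with values in $X^*$, we write $M\preceq N$ if, for every $(x,y)\in M$ with $y\in U$, there is $(x',z)\in N$ with $\|x-x'\|\le\delta$ and $\|y-z\|\le\gamma$. We say that $(f,g)$ satisfies the* approximate inclusion *if one of the following holds:*

(A) *$\partial\bar f\preceq\partial\bar g$;*

(B) *$\partial_\varepsilon f\preceq\partial_\varepsilon g$ for arbitrarily small $\varepsilon>0$;*

(C) *$X$ has the RNP, $f$ is lsc, and $\partial f\preceq\partial g$.*

In Lemma 3 and Proposition 4 we assume (6) and the approximate inclusion, and we write

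$$u:=f^*-g^*:U\to\mathbb R\cup\{-\infty\}.$$

**Lemma 3** (i) *For every $y\in U$ and $\eta>0$ there exist $z\in X^*$ and $\xi,\zeta\in X^{**}$ such that*

$$\xi\in\partial_\eta f^*(y),\quad\zeta\in\partial_\eta g^*(z),\quad\|z-y\|\le\gamma+\eta,\quad\|\xi-\zeta\|\le\delta,\quad\|\xi\|\le R+\eta. \tag{7}$$

(ii) *For every $y\in\Omega$ and $a\in X^*$,*

$$g^*(y)\le g^*(a)+(R+\delta)(\|y-a\|+3\gamma). \tag{8}$$

*Consequently, $u$ is finite on $\Omega$, and*

$$u(a)\le u(y)+(2R+\delta)(\|y-a\|+3\gamma)\qquad(y\in\Omega,\ a\in U). \tag{9}$$

**Proof.** (i) If $B(y,\rho)\subset U$, every element of $\partial_\varepsilon f^*(y)$ has norm at most $R+\varepsilon/\rho$. It therefore suffices to obtain the first four relations for arbitrarily small $\eta$.

Under (B), choose an $\varepsilon$-minimizer $\xi\in X$ of $f-y$ and apply the hypothesis to $(\xi,y)\in\partial_\varepsilon f$.

Under (A), the preceding norm estimate shows that a minimizing sequence of $f-y$ is bounded. Any weak\*\* cluster point $\xi$ minimizes $\bar f-y$, and we apply the hypothesis to $(\xi,y)\in\partial\bar f$.

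Under (C), the range of $\partial f$ is dense in $\operatorname{dom}f^*$ by [6, Corollary 7(i)]. Take $(\xi,y')\in\partial f$ with $y'\in U$ close to $y$. Then $\|\xi\|\le R$ and $\xi\in\partial_{2R\|y-y'\|}f^*(y)$, and we apply the hypothesis to $(\xi,y')$.

(ii) Fix $0<\eta<\gamma/2$. For each $y'\in B(y,2\gamma)\subset U$, choose $z(y')$ as in (i), and let $Z$ be the set of these points. By (7), every $z\in Z$ satisfies

$$g^*(z)\le g^*(a)+(R+\delta+\eta)(\|y-a\|+3\gamma+\eta)+\eta.$$

Given $\chi\in X^{**}$ of norm one, choose $e\in B_{X^*}$ with $\langle\chi,e\rangle>3/4$. Then $\langle\chi,z(y+2\gamma e)-y\rangle>3\gamma/2-\gamma-\eta>0$. By separation, $y$ lies in the norm-closed convex hull of $Z$. Since $g^*$ is convex and lsc, the displayed bound also holds at $y$. Letting $\eta\to0$ gives (8). The last assertions follow because $\operatorname{dom}g^*\ne\emptyset$ by (i) and $f^*$ is $R$-Lipschitz on $U$. ■

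For a convex function $\varphi$ that is finite on a segment $[a,b]$, and for $0<t\le1/2$, we set

$$J^\varphi_t(a,b):=\frac{(1-t)\varphi(a)+t\varphi(b)-\varphi((1-t)a+tb)}{1-t}.$$

If $\varphi$ is $R$-Lipschitz on the segment, then

$$0\le J^\varphi_t(a,b)\le2Rt\|a-b\|. \tag{10}$$

The following proposition is our first tool. Its proof uses an iteration of the kind employed to minimize differences of convex functions [12]. The errors in the slopes affect where the iteration ends, but they do not accumulate in the values.

**Proposition 4** *Let $r\ge4\gamma$ and $t:=2\gamma/r$. If $B(b,\max\{r,\|a-b\|\})\subset U$, then*

$$u(a)\le\sup_{B(b,r)}u+J^{f^*}_t(a,b)+4\delta\|a-b\|.$$

**Proof.** We may suppose that $u(a)$ is finite. For $z\in U$ put

$$E(z):=u(z)-J_t^{f^*}(z,b)=\frac{f^*((1-t)z+tb)-tf^*(b)}{1-t}-g^*(z).$$

Fix $0<\eta\le\gamma/5$ and start from $z_0:=a$. As long as $d_i:=\|z_i-b\|>r$, let $z_{i+1},\xi_i,\zeta_i$ be given by (7) at the point $(1-t)z_i+tb$. Since $td_i>2\gamma$, we have $\gamma+\eta\le\frac35td_i$. Therefore

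$$d_{i+1}\le d_i-\tfrac25td_i,\qquad\|z_{i+1}-z_i\|\le\tfrac85td_i\le4(d_i-d_{i+1}).$$

Thus the iteration stays in $U$. Each step decreases $d_i$ by at least $4\gamma/5$, so it reaches a point $z_N\in B(b,r)$ with $N\le2\|a-b\|/\gamma$.

The two subgradient inequalities in (7) give

$$\frac{f^*((1-t)z_{i+1}+tb)-f^*((1-t)z_i+tb)}{1-t}\ge\langle\xi_i,z_{i+1}-z_i\rangle-2\eta,$$

$$g^*(z_i)-g^*(z_{i+1})\ge\langle\zeta_i,z_i-z_{i+1}\rangle-\eta.$$

Adding them, we obtain $E(z_{i+1})-E(z_i)\ge-\delta\|z_{i+1}-z_i\|-3\eta$. Hence

$$u(z_N)\ge E(z_N)\ge E(a)-4\delta\|a-b\|-3N\eta.$$

The bound on $N$ does not depend on $\eta$, so we conclude by letting $\eta\to0$. ■

Using (10) at each dyadic scale already leads to an error of order $\gamma R\log(L/\gamma)$ when $\delta=0$. To improve on this, we choose the targets according to $f^*$. The next result is in the spirit of affine approximation of Lipschitz functions [3], but it controls all the scales along a single chain.

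**Proposition 5** *Let $\varphi:X^*\to\mathbb R$ be convex and $R$-Lipschitz, let $K\ge1$, and let $r_k:=2^kr_0$ with $r_0>0$. There exist $b_0=0,b_1,\dots,b_K\in X^*$ and $\beta_1,\dots,\beta_K\ge0$ such that*

$$\|b_k\|\le24\,T_X(K)\,r_k,\qquad\sum_{k=1}^K\beta_k\le8R\,T_X(K),$$

*and, for all $1\le k\le K$, $a\in B(b_k,r_k)$ and $0<t\le1/2$,*

$$J_t^\varphi(a,b_{k-1})\le36\,t\,r_{k-1}\beta_k. \tag{11}$$

**Proof.** We may assume that $\varphi(0)=0$. Put $T:=T_X(K)$, $\rho_k:=3r_k$ and $\varphi_k(v):=\varphi(\rho_kv)/\rho_k$. These functions are convex and $R$-Lipschitz, vanish at the origin, and satisfy $\varphi_k\le\varphi_{k+1}$. Define

$$\beta_k(v):=\sup_{e\in B_{X^*}}\frac{\varphi_{k+1}(v+e)+\varphi_{k+1}(v-e)}2-\varphi_k(v)\ge0.$$

Set $v_0=v_1:=0$ and $v_{k+1}:=v_k+\varepsilon_ke_k$ for $1\le k\le K$, where $e_k\in B_{X^*}$ attains the supremum in $\beta_k(v_k)$ to within $R/K$. Then $(v_{k+1})_{0\le k\le K}$ is a walk, and

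$$\mathbb E\,\beta_k(v_k)\le\mathbb E\,\varphi_{k+1}(v_{k+1})-\mathbb E\,\varphi_k(v_k)+R/K.$$

Summing gives $\mathbb E\sum_k\beta_k(v_k)\le RT+R\le2RT$. By Lemma 2, some choice of signs satisfies

$$R^{-1}\sum_{k=1}^K\beta_k(v_k)+\max_k\|v_k\|\le8T.$$

We fix this choice and put $b_k:=\rho_kv_k$ and $\beta_k:=\beta_k(v_k)$. Only (11) remains to be proved.

Let $\ell$ be a continuous affine minorant of $\varphi_k$ with $\ell(v_k)=\varphi_k(v_k)$. The function $\varphi_{k+1}-\ell$ is nonnegative, and for each $e\in B_{X^*}$ the mean of its values at $v_k\pm e$ is at most $\beta_k$. Consequently,

$$\varphi_{k-1}\le\varphi_{k+1}\le\ell+2\beta_k\qquad\text{on }B(v_k,1). \tag{12}$$

Write $a=\rho_kv$, so that $\|v-v_k\|\le1/3$, and put $v':=(3v-v_{k-1})/2$. Both $v_{k-1}$ and $v'$ belong to $B(v_k,1)$. The point $a':=3a-2b_{k-1}$ equals $\rho_{k+1}v'$. By convexity on the line through $a'$, $a$ and $b_{k-1}$,

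$$\varphi((1-t)a+tb_{k-1})\ge\varphi(a)+\tfrac t2\big(\varphi(a)-\varphi(a')\big).$$

It follows that

$$\begin{aligned}(1-t)J_t^\varphi(a,b_{k-1})&\le t\big[\varphi(b_{k-1})-\tfrac32\varphi(a)+\tfrac12\varphi(a')\big]\\&=t\rho_{k-1}\big[\varphi_{k-1}(v_{k-1})-3\varphi_k(v)+2\varphi_{k+1}(v')\big].\end{aligned}$$

Since $\ell(v_{k-1})-3\ell(v)+2\ell(v')=0$ and $\varphi_k\ge\ell$, the last bracket is at most $6\beta_k$ by (12). This proves (11). ■

## 3 Integration formulas under an approximate inclusion

We now combine the two propositions. Neither $f$ nor $g$ is required to be convex, and there is no growth condition on $g$.

**Theorem 6** *There is an absolute constant $C$ with the following property. Let $X$ be a Banach space, let $f$ satisfy* (6)*, and let $(f,g)$ satisfy the approximate inclusion with $0<\gamma\le L/4$ and $\delta\ge0$. Put*

$$\Delta:=C\Big(\gamma R\,T_X\big(\lceil\log_2(L/\gamma)\rceil\big)+\delta L\Big).$$

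*Then there exists $c\in\mathbb R$ such that:*

(i) *$|f^*-g^*-c|\le\Delta$ on $\Omega$;*

(ii) *$\big|(\overline{\mathrm{co}}\,g)\,\square\,\sigma_\Omega-(\overline{\mathrm{co}}f)\,\square\,\sigma_\Omega-c\big|\le\Delta$ on $X$;*

(iii) *if $\delta=0$, then $|\overline{\mathrm{co}}\,g(x)-\overline{\mathrm{co}}f(x)-c|\le\Delta$ whenever $\partial(\overline{\mathrm{co}}f)(x)\cap\Omega\ne\emptyset$.*

**Proof.** Let $T:=T_X(\lceil\log_2(L/\gamma)\rceil)$ and $c:=u(y_0)$.

(i) By dividing a segment into eight parts, it suffices to show that

$$u(a)-u(y)\le3072\,\gamma RT+5\delta L\qquad(a,y\in\Omega,\ \|a-y\|\le L/8). \tag{13}$$

After subtracting the linear functional $y$ from $f$ and $g$, we may assume that $y=0$. Then $B(0,L/2)\subset U$. Put $r_k:=2^{k+2}\gamma$.

If $r_1>L/(192T)$, then $L<1536\gamma T$. In this case (9) gives $u(a)-u(0)\le(2R+\delta)L$, which implies (13).

Otherwise, let $K\ge1$ be the largest integer with $r_K\le L/(192T)$. Then $r_K>L/(384T)$ and $T_X(K)\le T$. The function

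$$\varphi(v):=\inf_{z\in U}\{f^*(z)+R\|v-z\|\}$$

is convex and $R$-Lipschitz on $X^*$, and it agrees with $f^*$ on $U$. Let $b_k,\beta_k$ be given by Proposition 5. Since $\|b_k\|\le2^{k-K}L/8$ and $r_k\le2^{k-K}L/192$, we have

$$\|a-b_K\|\le L/4,\qquad\|z-b_{k-1}\|\le2^{k-K}L/4\quad\text{for }z\in B(b_k,r_k).$$

Hence the balls required in the following applications of Proposition 4 all lie in $B(0,L/2)$.

Write $M_k:=\sup_{B(b_k,r_k)}u$. Proposition 4 with target $b_K$ and radius $r_K$, together with (10), gives

$$u(a)\le M_K+\gamma RL/r_K+\delta L\le M_K+384\gamma RT+\delta L.$$

Next apply it to each point of $B(b_k,r_k)$, with target $b_{k-1}$ and radius $r_{k-1}$. By (11),

$$M_k\le M_{k-1}+72\gamma\beta_k+2^{k-K}\delta L\qquad(1\le k\le K).$$

Finally, (9) yields $M_0\le u(0)+7\gamma(2R+\delta)$. Adding these inequalities, we obtain $u(a)-u(0)\le974\gamma RT+5\delta L$, and (13) follows.

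(ii) Let $h$ be $f$ or $g$. As $h$ is proper and $h^*$ is finite on $\Omega$, the convex function $(\overline{\mathrm{co}}\,h)\,\square\,\sigma_\Omega$ is finite and Lipschitz. Its conjugate is $h^*+\mathrm I_\Omega$, so it equals $\sup_{y\in\Omega}\{\langle y,\cdot\rangle-h^*(y)\}$. The assertion now follows from (i).

(iii) Let $y\in\partial(\overline{\mathrm{co}}f)(x)\cap\Omega$. Then $x\in\partial f^*(y)$ and

$$\overline{\mathrm{co}}\,g(x)\ge\langle y,x\rangle-g^*(y)=\overline{\mathrm{co}}f(x)+u(y).$$

For the opposite estimate, fix $a\in\operatorname{dom}g^*$ and choose $s>0$ such that $y':=y+s(a-y)\in B(y,\gamma)$. Take $z$ and $\xi=\zeta$ as in (7) at $y'$. The subgradient inequalities for $f^*$ at $y$ and $y'$ give $\langle a-y,x\rangle\le\langle\xi,a-y\rangle+\eta/s$. Combining this with the inequality for $g^*$ at $z$, we get

$$\langle a-y,x\rangle-g^*(a)\le\langle\xi,z-y\rangle-g^*(z)+\eta+\eta/s.$$

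Here $\|z-y\|\le2\gamma+\eta$, so (8) gives $-g^*(z)\le-g^*(y)+R(5\gamma+\eta)$. Letting $\eta\to0$ and taking the supremum over $a$, we find

$$\overline{\mathrm{co}}\,g(x)\le\langle y,x\rangle-g^*(y)+7\gamma R=\overline{\mathrm{co}}f(x)+u(y)+7\gamma R.$$

We conclude by (i), after increasing $C$. ■

**Remark 1** For an exact inclusion, we may take $\delta=0$ and let $\gamma\to0$. Since $T_X(n)\le n$, the function $f^*-g^*$ is locally constant, hence constant, on $\operatorname{int}(\operatorname{dom}f^*)$. Formula (2) follows from this identity by passing to the boundary and conjugating, as in [6].

In Hilbert spaces, condition (C) gives a statement that involves neither the bidual nor the dimension.

**Corollary 7** *Let $X$ be a Hilbert space, and let $f$ be lsc and bounded below, with $\operatorname{dom}f\subset RB_X$. Assume that $\partial f(x)\subset\partial g(x)+\gamma B_{X^*}$ for all $x\in X$, where $0<\gamma\le L/4$. Then there is $c\in\mathbb R$ such that*

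$$|\overline{\mathrm{co}}\,g(x)-\overline{\mathrm{co}}f(x)-c|\le C\gamma R\sqrt{\log(L/\gamma)}$$

*at every point where $\overline{\mathrm{co}}f$ has a subgradient of norm at most $L$. The constant $C$ is absolute.*

**Proof.** The function $f^*$ is finite and $R$-Lipschitz on $X^*$, and $T_X(n)\le\sqrt n$. Apply Theorem 6(iii) with $y_0=0$. ■

## 4 Application to the modulus of stability

Theorem 6(iii), with condition (A), $y_0=0$ and $R=L=1$, gives

$$\omega_X(\gamma)\le C\gamma\,T_X\big(\lceil\log_2(1/\gamma)\rceil\big). \tag{14}$$

Our lower bounds all come from the following configuration. As before, $0<\gamma\le1/4$.

**Definition 3** *A* nest *of height $K\ge1$ with gaps $d_1,\dots,d_K>0$ is a family of nonempty finite sets $A_0,\dots,A_K\subset B_X$ such that, for $1\le k\le K$,*

$$A_{k-1}\subset\operatorname{co}A_k\qquad\text{and}\qquad\operatorname{dist}(x,\operatorname{co}A_{k-1})\ge d_k\quad\text{for all }x\in A_k.$$

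*We write $s_k:=\sigma_{A_k}$. For $\Lambda\ge1$, the nest is* $\Lambda$-regular *if $s_{k+1}-s_k\le\Lambda(s_k-s_{k-1})$ for $1\le k<K$.*

The sets of a nest are pairwise disjoint, and its gaps are at most $2$. The next proposition shows that the integration error can add up over the gaps, although the whole nest lies in the unit ball.

**Proposition 8** *If $X$ contains a $\Lambda$-regular nest with gaps $d_1,\dots,d_K$, then*

$$\omega_X(\gamma)\ge\gamma\sum_{k=1}^Kd_k\qquad\text{whenever }\gamma\le\frac{d_K}{2K(2\Lambda)^K}.$$

*The bound is witnessed by functions with finite domains.*

**Proof.** Put $D_k:=2K(2\Lambda)^k$ and $F_k:=\sum_{i=1}^kD_i$, with $F_0=0$. Define $w_0:=0$ and

$$w_k:=\max\Big\{w_{k-1},\ \sum_{i=1}^{k-1}d_i+\operatorname{dist}(\cdot,\operatorname{co}A_{k-1})\Big\}\qquad(1\le k\le K).$$

These functions are convex and $1$-Lipschitz, increase with $k$, and take values in $[0,2K]$ on $B_X$. By the definition of the gaps,

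$$w_k\ge\sum_{i=1}^kd_i\ \text{ on }A_k,\qquad\text{and hence}\qquad w_{k+1}=w_k\ \text{ on }A_k\ \text{ if }k<K. \tag{15}$$

Define $f:=F_k$ and $g:=F_k+w_k$ on $A_k$, and let both functions be $+\infty$ elsewhere. We claim that $\partial f(x)\subset\partial g(x)+B_{X^*}$ for all $x$.

For $y\in X^*$, write $m_j(y):=s_j(y)-F_j$. If $k\ge1$ and $m_k(y)\ge m_{k-1}(y)$, regularity gives $s_i(y)-s_{i-1}(y)\ge\Lambda^{i-k}D_k=2^{k-i}D_i$ for $1\le i\le k$. Thus

$$m_k(y)\ge m_{k-1}(y)\quad\Longrightarrow\quad m_i(y)-m_{i-1}(y)\ge2K\quad\text{for }1\le i<k. \tag{16}$$

Let $x\in A_k$ and $y\in\partial f(x)$. Then $\langle y,x\rangle=s_k(y)$, and $m_k(y)\ge m_j(y)$ for every $j$. Choose $e\in\partial w_k(x)\subset B_{X^*}$. For $x'\in A_j$ we have

$$g(x')-g(x)-\langle y+e,x'-x\rangle\ge\big[m_k(y)-m_j(y)\big]+\big[w_j(x')-w_k(x')\big].$$

If $j\ge k-1$, both brackets are nonnegative, by monotonicity and (15). If $j\le k-2$, the first is at least $2K$ by (16), and the second is at least $-2K$. Hence $y+e\in\partial g(x)$, as claimed.

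Take $x_0\in A_0$, so that $0\in\partial f(x_0)$. Separating a point of $A_K$ from $\operatorname{co}A_{K-1}$, we find $y$ with $\|y\|=D_K/d_K$ and $s_K(y)-s_{K-1}(y)\ge D_K$. By (16), $m_K(y)=\max_jm_j(y)$. Hence $y\in\partial f(x_1)$ for some $x_1\in A_K$.

Both $f$ and $g$ are subdifferentiable at $x_0$ and $x_1$, so they agree there with their lsc convex envelopes. Moreover, $(g-f)(x_0)=0$ and $(g-f)(x_1)\ge\sum_kd_k$.

Finally, consider the pair $(\gamma f,\gamma g)$. Its domains are finite, so the weak\*\* lsc envelopes are just the extensions by $+\infty$, and (3) holds. The subgradients $0$ and $\gamma y$ have norm at most one. The result follows. ■

**Example 1** Let $2\le q<\infty$, and suppose that $x_1,\dots,x_K\in X$ satisfy

$$\tfrac12\|c\|_q\le\Big\|\sum_jc_jx_j\Big\|\le\|c\|_q\qquad(c\in\mathbb R^K). \tag{17}$$

For $0\le k\le K$, let $A_k$ consist of the points $K^{-1/q}\sum_j\pm2^{-\max\{j-k,0\}}x_j$, over all choices of signs. Then

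$$s_k(y)-s_{k-1}(y)=K^{-1/q}\sum_{j\ge k}2^{k-j-1}|\langle y,x_j\rangle|.$$

The $k$-th coefficient has modulus $K^{-1/q}$ on $A_k$, and at most half of that on $\operatorname{co}A_{k-1}$. We therefore have a $2$-regular nest with gaps $K^{-1/q}/4$. Since $8K^{3/2}\le8^K$, Proposition 8 gives

$$\omega_X(\gamma)\ge\tfrac14\gamma K^{1-1/q}\qquad\text{for }\gamma\le32^{-K}. \tag{18}$$

Regularity can always be arranged, at the price of a smaller range of $\gamma$.

**Proposition 9** *If $X$ contains a nest with gaps $d_1,\dots,d_K\ge d>0$, then*

$$\omega_X(\gamma)\ge\frac\gamma2\sum_{k=1}^Kd_k\qquad\text{whenever }\gamma\le(d/16)^{2K}.$$

**Proof.** Put $\theta:=d/8\le1/4$, $A'_K:=A_K$ and $A'_k:=(1-\theta)A_k+\theta A'_{k+1}$ for $k<K$. Let $s'_k$ be the support functions of these sets, and put $s'_{K+1}:=s'_K$. By backward induction,

$$s'_k-s'_{k-1}=(1-\theta)(s_k-s_{k-1})+\theta(s'_{k+1}-s'_k)\ge\theta(s'_{k+1}-s'_k)\ge0.$$

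Each point of $A'_k$ is within $2\theta$ of $A_k$, and each point of $\operatorname{co}A'_{k-1}$ is within $2\theta$ of $\operatorname{co}A_{k-1}$. Thus $(A'_k)$ is an $(8/d)$-regular nest with gaps $d_k/2$. Proposition 8 applies for $\gamma\le\frac d{4K}(d/16)^K$. This covers the stated range, because $(d/16)^K\le\frac d{16}8^{1-K}\le\frac d{4K}$. ■

To find nests in an arbitrary space, we use binary trees. A *node of level $k$* is an element of $\{0,1\}^k$, where $1\le k\le K$. The nodes of level $K$ are the *leaves*.

**Lemma 10** *Let $a_1,\dots,a_K\in\mathbb R$ and $\eta\ge0$. Suppose that a point $x_\lambda\in B_X$ is given for each leaf $\lambda$, and a functional $h_\nu\in B_{X^*}$ for each node $\nu$. Assume that, for $\nu$ of level $k$,*

$$\langle h_\nu,x_\lambda\rangle\in[a_k,a_k+\eta]\ \text{ if $\lambda$ extends }\nu,\qquad|\langle h_\nu,x_\lambda\rangle|\le\eta\ \text{ otherwise}. \tag{19}$$

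*Then every nonempty subsequence of positive terms of $(a_k/2-\eta)_{k=1}^K$ is the sequence of gaps of a nest.*

**Proof.** Let $x_\nu$ be the mean of the $x_\lambda$ over the leaves extending $\nu$. Let $A_k$ be the set of these means at level $k$, and let $A_0$ consist of the mean over all leaves. Each mean is the midpoint of those of its two children, so $A_{k-1}\subset\operatorname{co}A_k$.

Suppose that $a_k>0$ and that $\nu$ has level $k$. Then $h_\nu$ is at least $a_k$ at $x_\nu$. It is at most $a_k/2+\eta$ at the mean belonging to the parent of $\nu$, and at most $\eta$ at the other means of level $k-1$. Hence $\operatorname{dist}(x_\nu,\operatorname{co}A_{k-1})\ge a_k/2-\eta$. We keep $A_0$ and the selected levels. Discarding the others can only increase the distances in Definition 3. ■

**Example 2** Suppose that $X$ is not superreflexive. Apply Proposition 1(iii) with $N=2^K$, put $y_{N+1}:=0$, and number the leaves lexicographically. The leaves extending a node $\nu$ form an interval $[i,j]$. The functionals $h_\nu:=(y_i-y_{j+1})/2$ satisfy (19) with $a_k=1/4$ and $\eta=0$. By Lemma 10 and Proposition 9,

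$$\omega_X(\gamma)\ge\gamma K/16\qquad\text{for }\gamma\le128^{-2K}. \tag{20}$$

For intermediate exponents, we extract a tree from an almost extremal walk. Cutting the walk into blocks follows the submultiplicativity method of [13, 14]. The additional observation is that, when $T_X(m)$ is much larger than $\sqrt m$, a normalized block is very likely to almost annihilate any fixed vector.

**Proposition 11** *Let $1/2<\beta<1-1/q_X$. For every sufficiently large integer $K$,*

$$\omega_X(\gamma)\ge\frac{\gamma K^\beta}{50\log_2K}\qquad\text{whenever }\gamma\le(16K)^{-2K}.$$

**Proof.** Write $T:=T_X$. Fix a large $K$, and put $j_0:=\lceil3\log_2K\rceil$, $\Theta:=3j_0$ and $\eta:=1/K$. We may assume that $\Theta\le10\log_2K$ and $K^\beta>3$.

*Step 1: the length of the blocks.* By (5) and the monotonicity of $T$, the sequence $T(K^i)/K^{i\beta}$ is unbounded. It starts at $1$ and exceeds all its previous values infinitely often. Hence there are arbitrarily large $m$ such that

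$$T(Km)\ge K^\beta T(m)\qquad\text{and}\qquad T(Km)\ge(Km)^\beta.$$

By subadditivity, $T(m)\ge m^\beta/K$. Thus $m/T(m)^2\to0$ along these integers. We shall choose one of them in Step 3.

*Step 2: a set of sign sequences with stable coefficients.* Take a walk $S$ of length $Km$ with $\mathbb E\|S_{Km}\|\ge(K^\beta-1)T(m)$. Group its signs into blocks $\varrho=(\varrho_1,\dots,\varrho_K)$, where $\varrho_k\in\{\pm1\}^m$, and set

$$Z_k(\varrho_1,\dots,\varrho_k):=\frac{S_{km}-S_{(k-1)m}}{T(m)},\qquad Z:=\sum_kZ_k,\qquad M:=\max_k\|Z_k\|.$$

For fixed $\varrho_1,\dots,\varrho_{k-1}$ and $x\in B_X$, orthogonality of scalar martingale increments gives

$$\mathbb E_{\varrho_k}\langle Z_k,x\rangle^2\le m/T(m)^2. \tag{21}$$

Lemma 2, applied conditionally on the earlier blocks, gives $\mathbb P(\|Z_k\|>3j)\le2^{-j}$. Since $\|Z\|\le KM$, for large $K$ we have

$$\mathbb E\big[\|Z\|\mathbf 1_{M>\Theta}\big]\le K^2\sum_{j\ge j_0}3(j+1)2^{-j}=6K^2(j_0+2)2^{-j_0}\le1.$$

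Let $G:=\{M\le\Theta,\ \|Z\|>K^\beta-3\}$. Then

$$K^\beta-1\le\mathbb E\|Z\|\le1+(K^\beta-3)+K\Theta\,\mathbb P(G),$$

so $\mathbb P(G)\ge1/(K\Theta)$. For $\varrho\in G$, choose $x(\varrho)\in B_X$ with $\langle Z(\varrho),x(\varrho)\rangle>K^\beta-3$. Put $x(\varrho):=0$ outside $G$.

On $G$, the $K$ numbers $\langle Z_k,x(\varrho)\rangle/\Theta$ lie in $[-1,1]$. Divide this interval into $2K$ parts of length $\eta$. By the pigeonhole principle, there are $a_1,\dots,a_K$ and $G'\subset G$ such that

$$\mathbb P(G')\ge\pi_K:=(K\Theta)^{-1}(2K)^{-K},\qquad\langle Z_k,x(\varrho)\rangle/\Theta\in[a_k,a_k+\eta]\ \text{ on }G'\text{ for all }k.$$

The number $\pi_K$ does not depend on $m$. Summing over $k$ gives

$$\sum_ka_k\ge(K^\beta-3)/\Theta-1. \tag{22}$$

*Step 3: a random tree.* Label the nodes independently and uniformly by elements of $\{\pm1\}^m$. For a node $\nu$ of level $k$, let $\varrho^\nu$ be the sequence of the $k$ labels along the path ending at $\nu$. Put

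$$h_\nu:=Z_k(\varrho^\nu)/\Theta,\qquad x_\lambda:=x(\varrho^\lambda).$$

Call a leaf $\lambda$ *good* if $\varrho^\lambda\in G'$.

All leaves are good with probability at least $\pi_K^{2^K}$. To see this, let $P_k:=\mathbb P(G'\mid\varrho_1,\dots,\varrho_k)$. Let $Q_k$ be the probability that all leaves extending a node of level $k$ are good, given that the labels on its path are $\varrho_1,\dots,\varrho_k$; for $k=0$ this refers to the whole tree. Then $Q_K=P_K$, and $Q_{k-1}=(\mathbb E_{\varrho_k}Q_k)^2$ by independence of the two subtrees. Jensen's inequality and backward induction give $Q_k\ge P_k^{2^{K-k}}$. The case $k=0$ is the assertion.

If $\lambda$ does not extend $\nu$, then $x_\lambda$ does not depend on the label of $\nu$. Conditioning on all the other labels and using (21), we obtain

$$\mathbb P\big(|\langle h_\nu,x_\lambda\rangle|>\eta\big)\le K^2m/T(m)^2.$$

There are at most $2^{2K+1}$ such pairs. By Step 1, we can choose $m$ so that

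$$2^{2K+1}K^2m/T(m)^2<\pi_K^{2^K}.$$

Then, for some labelling, all leaves are good and none of these exceptional events occurs. For this labelling, $\|h_\nu\|\le1$ for every node and (19) holds.

*Step 4: conclusion.* Keep the indices with $a_k/2-\eta\ge1/K$. The discarded terms have sum at most $1$. By (22), the remaining ones have sum at least

$$\frac{K^\beta-3}{2\Theta}-\frac52\ge\frac{K^\beta}{25\log_2K}$$

for large $K$. Lemma 10 provides a nest of height at most $K$ with these gaps. Proposition 9, with $d=1/K$, finishes the proof. ■

We can now determine the growth of the modulus. The symbol $\asymp$ means that the ratio of the two sides stays between two positive constants as $\gamma\to0$.

**Theorem 12** *Let $X$ be an infinite-dimensional Banach space. Then*

$$\lim_{\gamma\to0}\frac{\log(\omega_X(\gamma)/\gamma)}{\log\log(1/\gamma)}=1-\frac1{q_X}.$$

*Moreover, the following statements hold.*

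(i) *There are absolute constants $c,C>0$ such that*

$$c\,\gamma\sqrt{\log(1/\gamma)}\le\omega_X(\gamma)\le C\gamma\log(1/\gamma)\qquad(0<\gamma\le1/32).$$

(ii) *If $X$ is a Hilbert space, then $\omega_X(\gamma)\asymp\gamma\sqrt{\log(1/\gamma)}$. If $X=L_p(\mu)$ with $1<p<\infty$, then $\omega_X(\gamma)\asymp\gamma(\log(1/\gamma))^{1-1/\max\{p,2\}}$.*

(iii) *$X$ is superreflexive if and only if $\omega_X(\gamma)=o(\gamma\log(1/\gamma))$. Otherwise, $\omega_X(\gamma)\asymp\gamma\log(1/\gamma)$.*

**Proof.** (i) By Dvoretzky's theorem [9], vectors satisfying (17) with $q=2$ exist for every $K$. Taking $K=\lfloor\frac15\log_2(1/\gamma)\rfloor$ in (18) gives the lower bound. The upper bound follows from (14) and $T_X(n)\le n$.

We next prove the limit formula. By (5) and (14), the upper limit is at most $1-1/q_X$. If $q_X=2$, the required lower bound follows from (i). If $q_X>2$, fix $1/2<\beta<1-1/q_X$, and let $K$ be the largest integer with $(16K)^{2K}\le1/\gamma$. Then $\log K/\log\log(1/\gamma)\to1$, and Proposition 11 shows that the lower limit is at least $\beta$. We let $\beta$ tend to $1-1/q_X$.

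(ii) Put $q:=2$ in the Hilbert case, and $q:=\max\{p,2\}$ for $L_p(\mu)$. These spaces are $q$-convexifiable (see [14]), so Proposition 1(ii) and (14) give the upper bounds. They also satisfy (17) for every $K$: use Dvoretzky's theorem if $q=2$, and disjointly supported unit vectors if $q=p>2$. The lower bounds follow from (18).

(iii) If $X$ is superreflexive, then $q_X<\infty$, and the limit formula gives $\omega_X(\gamma)=o(\gamma\log(1/\gamma))$. Otherwise, combine (i) with (20), taking $K=\lfloor\frac1{14}\log_2(1/\gamma)\rfloor$. ■

**Remark 2** (i) If $X$ has the RNP, one may instead define the modulus using lsc functions $f$ and the inclusion $\partial f(x)\subset\partial g(x)+\gamma B_{X^*}$ on $X$. Theorem 12 remains valid. The upper bounds follow from condition (C), and the pairs of Proposition 8 are admissible for both definitions.

(ii) The problem cannot be reduced to (1) by convexification. If the envelopes of one of our pairs satisfied the enlarged inclusion with a constant $\gamma'$, their difference would oscillate by at most $2\gamma'$. For the pairs of Example 1, this forces $\gamma'\ge\gamma K^{1-1/q}/8$.

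(iii) Two points are not settled here. For a general superreflexive space, we determine the exponent but not the order up to constant factors. We also do not decide whether $\omega_X(\gamma)=O(\gamma)$ in each fixed finite dimension. For the Euclidean space $\mathbb R^N$ and $\gamma\le1/32$, the bounds (14) and (18) give

$$c\,\gamma\sqrt{\min\{N,\log(1/\gamma)\}}\le\omega_{\mathbb R^N}(\gamma)\le C\gamma\sqrt{\log(1/\gamma)}$$

with absolute constants. Thus Corollary 7 is already optimal in dimension $N\ge\log(1/\gamma)$.
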